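# A LEAST SQUARES PROOF OF MANGASARIAN'S ERROR BOUND FOR DIFFERENTIABLE CONVEX INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of Mangasarian's error bound, with its original constant, for differentiable convex inequalities that have a strictly feasible point and satisfy his asymptotic constraint qualification. The weights that enter the constant are read off from the residual of a least squares problem on a cube. No multiplier rule, duality theorem, separation theorem or theorem of the alternative is used.

AMS Subject Classifications: 90C25, 65F35

Key Words: Convex inequalities, error bound, least squares, condition number

## SIGNIFICANCE AND EXPLANATION

It is easy to measure how much a point violates a system of inequalities, and harder to tell how far the point is from a solution. For sufficiently regular convex systems, a known theorem bounds the second quantity by an explicit multiple of the first. This note derives that theorem from elementary calculus.

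## 1. Introduction

Consider the system

$$(1.1)\qquad g(x)\le 0$$

where $g:R^n\to R^m$ is differentiable and convex. An error bound for (1.1) estimates the distance from $x$ to the solution set by a constant times the norm of the residual $g(x)_+$. Hoffman [8] found such a bound for consistent linear systems, and Robinson [15] for strictly feasible convex systems with a bounded solution set. Mangasarian [12, Theorem 2.1] replaced boundedness by an asymptotic constraint qualification. His constant is the supremum of the norms of suitably normalized nonnegative weights $w$ on the constraints active at a feasible point. Our aim is a simpler proof of this theorem, with the same hypotheses and the same constant.

The main difficulty is to produce $w$. In [12] the projection of $x$ on the solution set is written as a program with $2n+m$ constraints, and $w$ is one of three multiplier vectors supplied by the Karush-Kuhn-Tucker theorem. Later work on convex error bounds uses convex analysis [1,9,10,11] or Lagrangian duality [3]. There are also primal treatments [2,7,16]. These express the constant through slopes, directional derivatives or tangent cones, and passing from there to Mangasarian's constant is again a duality step. The shortest derivation we know takes a Lagrange multiplier for the projection problem and evaluates the Lagrangian at $x$. It leaves the construction of $w$ to the multiplier theorem, and so to the separation argument behind that theorem.

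Our starting point is that an optimal multiplier is not needed, since the supremum admits all normalized weights on the active constraints. We take a cube about $x$ that is too small to reach the solution set, and minimize over it the squared violation of the active constraints, linearized at the projection. The residual itself serves as $w$. The only optimality condition required is the sign of the derivative at a minimum of a function on an interval. The proof is thus about as long as those that quote the multiplier theorem, but it quotes nothing beyond compactness and the gradient inequality for convex functions. The finiteness of the constant is also obtained more directly than in [12], by an estimate that involves no limit of weights.

The ingredients have precedents. Dax [6] and Contesse, Hiriart-Urruty and Penot [5] use least squares residuals to prove theorems of the alternative, and McShane [13] obtains multipliers as limits of normalized penalty residuals. These are the closest sources of the method. The use of an $\infty$-norm projection and the last two inequalities in (2.7) come from [12]. Tilting a direction toward a strictly feasible point is the standard way to verify Abadie's constraint qualification, whose role in error bounds is studied in [11]. What we contribute is the combination, in which a residual on a cube gives the explicit constant at once. Section 2 contains the proof, and Section 3 recovers the condition number bound of [12].

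Our notation follows [12]. Juxtaposition denotes scalar and matrix products, and vector inequalities are componentwise. The vectors $v_+$ and $|v|$ have components $\max\{v_j,0\}$ and $|v_j|$, and $e$ is a vector of ones. The dual of a norm $\|\cdot\|_\beta$ is $\|w\|_{\beta^*}=\max\{wv\mid \|v\|_\beta=1\}$, so that $wv\le\|w\|_{\beta^*}\|v\|_\beta$. Matrix norms are subordinate norms. The $m\times n$ Jacobian of $g$ is $\nabla g$, and a subscript $I\subset\{1,\dots,m\}$ selects components or rows. Convexity enters only through the gradient inequality

$$(1.2)\qquad \nabla g(p)(u-p)\le g(u)-g(p)\quad\text{for all } p,u\in R^n.$$

## 2. The Absolute Error Bound by Least Squares

In the following statement $\|\cdot\|_\beta$ and $\|\cdot\|_\gamma$ are arbitrary norms on $R^m$ and $R^n$, and $\alpha_{\gamma\infty}$ is a constant such that $\|z\|_\gamma\le\alpha_{\gamma\infty}\|z\|_\infty$ for all $z$. The supremum of the empty set is taken to be zero.

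**2.1 Theorem** (Mangasarian [12]) Let $g:R^n\to R^m$ be differentiable and convex, let $g(\hat x)<0$ for some $\hat x$, and put $S:=\{x\mid g(x)\le0\}$. Assume the asymptotic constraint qualification:

> (2.1) Let $I\subset\{1,\dots,m\}$ and $\{p^i\}\subset S$ be such that $g_I(p^i)=0$ and $\nabla g_I(p^i)\ne0$ for all $i$. Put $t_i:=1$ if the sequence $\{\nabla g_I(p^i)\}$ is bounded, and $t_i:=\|\nabla g_I(p^i)\|$ if it is not. Then for every accumulation point $G$ of $\{\nabla g_I(p^i)/t_i\}$ there is a $z\in R^n$ with $Gz>0$.

Then the number

$$(2.2)\qquad \nu:=\sup_{w,p}\{\|w\|_{\beta^*}\mid p\in S,\ w\ge0,\ wg(p)=0,\ \|w\nabla g(p)\|_1=1\}$$

is finite, and to every $x\in R^n$ there corresponds a $p(x)\in S$ with

$$(2.3)\qquad \|x-p(x)\|_\gamma\le\mu_{\beta\gamma}\|g(x)_+\|_\beta,\qquad \mu_{\beta\gamma}:=\alpha_{\gamma\infty}\,\nu .$$

**Proof** *Finiteness.* Suppose that pairs $(w^i,p^i)$ admissible in (2.2) have $\|w^i\|_1\to\infty$. Pass to a subsequence on which $I:=\{j\mid g_j(p^i)=0\}$ is fixed. Each $w^i$ vanishes outside $I$, so $\|w^i_I\nabla g_I(p^i)\|_1=1$ and (2.1) applies. Along a further subsequence, $t_i\ge1$ and $\nabla g_I(p^i)/t_i$ converges to some $G$. Scale the vector $z$ of (2.1) so that $Gz>e$. For large $i$ we then have $\nabla g_I(p^i)z\ge t_ie\ge e$, which gives the contradiction

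$$\|w^i\|_1=w^i_Ie\le w^i_I\nabla g_I(p^i)z\le\|z\|_\infty .$$

*The bound.* For $x\in S$ take $p(x)=x$. Otherwise let $p=p(x)$ be a point of the closed set $S$ nearest to $x$ in the $\infty$-norm, and fix any $r$ with $0<r<\|x-p\|_\infty$. It suffices to show that $r<\nu\|g(x)_+\|_\beta$, for then $\|x-p\|_\infty\le\nu\|g(x)_+\|_\beta$ and (2.3) follows.

Let $I:=\{j\mid g_j(p)=0\}$, and let $A$ be $\nabla g(p)$ with the rows outside $I$ replaced by zero. Let $y$ minimize

$$(2.4)\qquad f(u):=\tfrac12\|(A(u-p))_+\|_2^2\quad\text{on the cube}\quad \|u-x\|_\infty\le r,$$

and put

$$(2.5)\qquad w:=(A(y-p))_+,\qquad a:=\nabla f(y)=wA .$$

Since $w$ vanishes outside $I$, we have $wg(p)=0$ and $a=w\nabla g(p)$.

We claim that $w\ne0$. Otherwise $\nabla g_I(p)(y-p)\le0$, while $\nabla g_I(p)(\hat x-p)\le g_I(\hat x)<0$ by (1.2). Moving $y$ slightly toward $\hat x$ then gives a point $u$ with $\nabla g_I(p)(u-p)<0$ and $\|x-u\|_\infty<\|x-p\|_\infty$. For small $t>0$ the point $p+t(u-p)$ is in $S$, because the active constraints decrease and the others stay negative. It is nearer to $x$ than $p$ is, which is impossible.

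Since $y$ minimizes $f$ in each coordinate separately, $a_k>0$ forces $y_k=x_k-r$, and $a_k<0$ forces $y_k=x_k+r$. Hence $a(x-y)=r\|a\|_1$. Also $a(y-p)=wA(y-p)=ww>0$, so $a\ne0$. Adding these two relations gives

$$(2.6)\qquad r\|a\|_1<a(x-p).$$

Finally, $A(x-p)\le g(x)_+$ by (1.2), and the pair $(w/\|a\|_1,\,p)$ is admissible in (2.2). Therefore

$$(2.7)\qquad a(x-p)=wA(x-p)\le wg(x)_+\le\|w\|_{\beta^*}\|g(x)_+\|_\beta\le\nu\|a\|_1\|g(x)_+\|_\beta .$$

Together, (2.6) and (2.7) give $r<\nu\|g(x)_+\|_\beta$. $\square$

**2.2 Remark** The second half of the proof does not use (2.1). It therefore also proves the variant in [12, Remark 2.2], in which the finiteness of (2.2) is assumed in place of (2.1).

**2.3 Remark** Inequality (2.6) involves $w$ only through $a$. In (2.7) we may thus replace $w$ by any $w'\ge0$ that vanishes outside $I$ and has $w'A=a$. If $w'$ has minimal support, the corresponding rows of $A$ are linearly independent, since otherwise $w'$ could be moved along a linear dependence until a component vanished. So (2.3) remains true when (2.2) is restricted to weights supported on linearly independent gradients.

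For affine $g$ the restricted supremum is always finite, because there are finitely many independent sets of rows. It is then also enough that $S$ be nonempty, since $u=y$ serves in the proof that $w\ne0$. The same argument therefore proves Hoffman's theorem with a familiar constant (compare [14, equation (4)], and see [4] for a treatment by duality).

The following example shows the residual (2.5) finding the extremal weights.

**2.4 Example** Take $g(x)=(\exp(x_1)-x_2,\,-x_1)$ and $\beta=\gamma=\infty$, for which $\nu=2$ [12, Example 2.3]. For $x=(-t,1-2t)$ with $t>0$, the nearest feasible point is $p=(0,1)$, at distance $2t$. The rows of $A$ are $(1,-1)$ and $(-1,0)$. Given $0<r<2t$, put $s:=t-r/2$. Then (2.4) is solved by $y=x+(r/2,r)$, with $w=(s,s)$ and $a=(0,-s)$. For every such $r$ we obtain $w/\|a\|_1=(1,1)$, which attains the supremum in (2.2).

## 3. The Relative Error Bound

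The passage from (2.3) to a condition number is due to Mangasarian. We include it so that both theorems of [12] are proved here.

**3.1 Theorem** (Condition number bound [12, Theorem 3.3]) In addition to the hypotheses of Theorem 2.1, suppose that $g(0)_+\ne0$. Write $\|\cdot\|_\beta$ for the norms on both $R^n$ and $R^m$, and suppose that the norm on $R^m$ is monotonic, that is, $|v|\le|v'|$ implies $\|v\|_\beta\le\|v'\|_\beta$. Then for every $x\in R^n$ the point $p(x)$ of Theorem 2.1 satisfies

$$(3.1)\qquad \frac{\|x-p(x)\|_\beta}{\|p(x)\|_\beta}\le\mu_{\beta\beta}\|\nabla g(0)\|_\beta\,\frac{\|g(x)_+\|_\beta}{\|g(0)_+\|_\beta}.$$

**Proof** Let $p=p(x)$. By (1.2), $g(0)\le g(p)-\nabla g(0)p\le|\nabla g(0)p|$. Hence $0\le g(0)_+\le|\nabla g(0)p|$, and monotonicity gives

$$0<\|g(0)_+\|_\beta\le\|\nabla g(0)\|_\beta\|p\|_\beta .$$

Thus $p\ne0$ and $1/\|p\|_\beta\le\|\nabla g(0)\|_\beta/\|g(0)_+\|_\beta$. Multiplying by (2.3) with $\gamma=\beta$ yields (3.1). $\square$
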